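\documentclass[11pt]{article}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\coNEXP}{\mathsf{coNEXP}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Theorem \ref{main}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\title{Is Causal Identification Harder than Causal Entailment?}
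\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moss\'e, Ibeling, and Icard showed that entailment is no harder in causal probability logics than in purely probabilistic ones. We ask, for the same languages, how hard it is to decide whether given assumptions \emph{identify} a query, that is, whether given experiments will settle it however they turn out. The answer depends on the number of experiments. With one, identification is exactly as hard as entailment. With two, it is $\PSPACE$-complete in every language. With three or more, and also when all experiments are available, it is $\EXP$-complete for the additive languages and $\coNEXP$-complete for the multiplicative ones. Thus identification provably has no polynomial-time algorithm, even when the sole assumption is that one event is certain and the query is which of two variables causes the other. For assumptions of that form, the same thresholds govern estimation: the worst-case number of trials is constant, polynomial, or exponential in the number of possible outcomes.
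\end{abstract}

\section{Motivation and Preview}

An investigator can put two questions to her causal assumptions. Once the data are in, she can ask whether assumptions and data together entail a conclusion. Before collecting anything, she can ask whether the experiments she is planning are bound to settle the matter. The second question is that of \emph{identification}.

\begin{example}[Monotonicity]\label{ex:mono}
A trial with two arms reveals the distribution of recovery ($Y$) without treatment ($X=0$) and with treatment ($X=1$). We want the proportion of patients who benefit. The trial alone does not determine it. If half recover in each arm, the treatment might do nothing, or it might cure half of the patients and harm the rest. Now assume that nobody is harmed:
\[
\PP\big([X=0]Y=1\rightarrow[X=1]Y=1\big)=1 .
\]
Then, whatever the results, the proportion who benefit is the difference between the two recovery rates \citep{TP}. The assumption identifies the query from these two experiments.
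\end{example}

\citet{MII} settled the complexity of the first question for four languages of causal probability. Entailment is $\coNP$-complete in the two \emph{additive} languages, which compare probabilities or their sums. It is $\AR$-complete in the two \emph{multiplicative} languages, which compare conditional probabilities or polynomials. In each case the purely probabilistic fragment is already as hard. They also observe that a statistician must find assumptions strong enough for the kind of data on hand. How hard is it to recognize that one has found them?

There is a reason to expect no increase in difficulty. Identification is itself an entailment, about two models at once:
\begin{equation}\label{scheme}
\text{Both satisfy the assumptions}\;+\;\text{Same data}\;\models\;\text{Same answer}.
\end{equation}
However, the premise ``same data'' stands for exponentially many equations, one for each outcome of each experiment, and none of them appears in the input. We determine what this premise costs. Passive observation counts as one experiment, as does each arm of a trial.

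\begin{theorem}[Informal]\label{main}
Deciding identification is complete for the following classes:
\begin{center}\upshape
\begin{tabular}{l|ccc}
 & One experiment & Two experiments & Three or more, or all\\ \hline
Additive languages & $\coNP$ & $\PSPACE$ & $\EXP$\\
Multiplicative languages & $\AR$ & $\PSPACE$ & $\coNEXP$
\end{tabular}
\end{center}
\end{theorem}

The divide between addition and multiplication thus disappears at two experiments and returns at three. The hard instances use very little of the languages. For $\PSPACE$ and $\EXP$, the assumption has the form $\PP(\gamma)=1$, as in Example~\ref{ex:mono}. Adding a single comparison of two conditional probabilities raises $\EXP$ to $\coNEXP$, and arbitrary polynomials raise it no further.

The same constructions have a statistical consequence (Theorem~\ref{samples}). A probability identified by three experiments may need a number of trials that is exponential in the size of the entire data table, and so doubly exponential in the number of variables.

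\subsubsection*{Relation to previous work}

When the assumptions are a causal diagram, there are complete identification algorithms, which for ordinary causal effects run in polynomial time \citep{SP}. \citet{THK} showed that non-identifiability becomes $\NP$-hard when context-specific independences are added. For linear structural models, \citet{DZBL24} placed generic identification in $\PSPACE$ and proved a numerical variant $\AR$-hard. Our definition is closest to the constrained identifiability of \citet{CD}, with the class of models given by a formula and with experiments allowed. Identification under explicitly listed restrictions on response types is studied by \citet{HP}. None of these works treats the complexity of identification in the languages considered here.

Exponential complexity is known to arise for \emph{satisfiability} once these languages are given a summation operator \citep{ZBL,DZBL25}. Summation and multiplication together can express that two distributions agree. That route leads to a succinct version of $\ER$, which contains $\NEXP$, and it gives no lower bound for identification. Our languages have no summation operator.

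The proofs adapt several known ideas. Treating a model as a distribution over deterministic responses follows \citet{BP}, and our state descriptions are those of \citet{MII}. The linear program in Lemma~\ref{geometry}(c) resembles the sequence form of a game \citep{vS}. Lemma~\ref{linear} is a variant of the copying construction by which \citet{DO} represent linear programs as three-way tables. The use of Horn formulas comes from \citet{DLR}. That one quadratic expression can force many variables to be Boolean is due to \citet{PV} and \citet{Matsui}; Lemma~\ref{product} gives a version with bounded coefficients.

\subsubsection*{Overview of the paper}

We define the problem in \S\ref{s:problem}, and in \S\ref{s:complexity} we state Theorem~\ref{main} formally and collect the standard results we need. The proofs are in \S\ref{s:results}. We discuss their scope in \S\ref{s:conclusion}.

\section{Introducing the Identification Problem}\label{s:problem}

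\subsection{Syntax}

Let $\mathbf V$ be a set of $n$ variables, each with a finite range $\Val(V)$ of at least two values. An \emph{outcome} assigns a value to every variable. We write $\Omega$ for the set of outcomes and $N$ for its size. An \emph{intervention} $\alpha$ assigns values to some of the variables, and the empty intervention $\top$ represents observation. An \emph{event} is a Boolean combination of statements $[\alpha]V=v$.

Following \citet{MII}, the formulas of $\mathcal L^*_{\mathrm{causal}}$ are the Boolean combinations of inequalities $\mathbf t\geq\mathbf t'$, where the terms are:
\begin{itemize}[nosep]
\item for $*=\mathrm{comp}$, probabilities $\PP(\epsilon)$ of events;
\item for $*=\mathrm{lin}$, sums of probabilities;
\item for $*=\mathrm{cond}$, conditional probabilities $\PP(\epsilon\mid\epsilon')$;
\item for $*=\mathrm{poly}$, expressions built from probabilities by sums and products.
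\end{itemize}
The first two languages are \emph{additive} and the last two are \emph{multiplicative}. By using tautologous and contradictory events, all four can express $\PP(\epsilon)=1$ and $\PP(\epsilon)>0$.

\subsection{Semantics}

Fix an order $V_1\prec\dots\prec V_n$ of the variables. A \emph{unit} for $\prec$ is a tuple $F=(f_1,\dots,f_n)$ of functions $f_i:\Val(V_{<i})\to\Val(V_i)$. Its outcome $F(\alpha)$ under $\alpha$ is the unique $v\in\Omega$ such that
\begin{equation}\label{outcome}
v\text{ extends }\alpha,\qquad f_i(v_{<i})=v_i\ \text{ for every $V_i$ not set by $\alpha$}.
\end{equation}
The unit satisfies $[\alpha]V=v$ when $F(\alpha)$ gives $V$ the value $v$.

A \emph{model} $\M$ is an order together with a probability distribution on its units, and $\PP(\epsilon)$ denotes the probability that a unit satisfies $\epsilon$. This is the usual semantics of recursive structural causal models. Each setting of the exogenous variables determines a unit, and a single exogenous variable can select a unit with any desired distribution. As in \citet{MII}, a probability conditional on a null event has value $1$.

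\subsection{Designs and Identification}

\begin{definition}
A \emph{design} $D$ is a nonempty set of interventions, called its \emph{experiments}. Two models are \emph{$D$-equivalent} if, for each $\alpha\in D$, the outcome $F(\alpha)$ has the same distribution in both. A \emph{query} is a term or a formula. A formula $\Gamma$ \emph{identifies} the query $q$ from $D$ if any two $D$-equivalent models of $\Gamma$ give $q$ the same value (for a formula, the same truth value).
\end{definition}

The problem $\ID^*$ asks whether $\Gamma$ identifies $q$ from $D$. Its input lists the variables and their ranges, the assumption $\Gamma$ and query $q$ in $\mathcal L^*_{\mathrm{causal}}$, and the experiments in $D$. The problem $\ID^*_k$ is the restriction to $|D|\leq k$. In $\ID^*_{\mathrm{all}}$ the design consists of all interventions and is omitted from the input.

\section{Introducing the Complexity Classes}\label{s:complexity}

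Throughout, \emph{exponential} in the input length means bounded by $2^p$ for a polynomial $p$ in that length. The classes $\EXP$ and $\NEXP$ are deterministic and nondeterministic exponential time. The class $\ER$ consists of the problems reducible to the truth of existential sentences over the ordered field of reals, and $\AR$ consists of their complements. We have
\[
\NP\subseteq\ER\subseteq\PSPACE\subseteq\EXP\subseteq\NEXP,\qquad \mathsf P\neq\EXP .
\]
Completeness refers to deterministic polynomial-time many-one reductions.

\begin{maintheorem}\leavevmode
\begin{enumerate}[nosep]
\item $\ID^*_1$ is $\coNP$-complete for additive $*$ and $\AR$-complete for multiplicative $*$.
\item $\ID^*_2$ is $\PSPACE$-complete for all four languages.
\item Each of $\ID^*_k$ (for $k\geq3$), $\ID^*$, and $\ID^*_{\mathrm{all}}$ is $\EXP$-complete for additive $*$ and $\coNEXP$-complete for multiplicative $*$.
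\end{enumerate}
These statements also hold if only term queries, or only formula queries, are allowed.
\end{maintheorem}

\subsection{Algorithms over the Reals}

\begin{fact}\label{reals}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Feasibility of a rational system of weak and strict linear inequalities is decidable in polynomial time. The vertices of a polytope have bit length polynomial in that of a defining system \citep{Schrijver}.
\item $\ER$ is contained in $\PSPACE$ \citep{Canny} and is closed under nondeterministic polynomial-time many-one reductions \citep{tCKO}.
\item An existential sentence in $a$ real variables, involving $s$ polynomials of degree at most $g\geq 2$ with $L$-bit integer coefficients, can be decided with $L^{O(1)}(sg)^{O(a)}$ bit operations and $(sg)^{O(a)}$ evaluations of its Boolean part \citep{Renegar}.
\end{enumerate}
\end{fact}

\subsection{Succinct Problems}

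Consider a graph, matrix, or CNF formula that depends on an input string. We call it \emph{succinct} if its dimensions are at most exponential, and if these dimensions and any one entry can be computed in polynomial time. For a graph, an entry says whether a given arc is present. For a CNF, it says whether a given literal occurs in a given clause. The following encodings are standard (cf.\ \citealp{PY}).

\begin{fact}\label{succinct}
For a problem in $\PSPACE$, each input has a succinct directed graph that contains a cycle iff the input is accepted. For a problem in $\NEXP$, each input has a succinct CNF that is satisfiable iff the input is accepted. For a problem in $\EXP$, this CNF can be taken to be Horn, that is, with at most one positive literal per clause.
\end{fact}

For the graph, take the configurations of a deterministic machine together with a step counter, and add an arc from each accepting configuration back to the start. The CNF is the Cook--Levin formula. For a deterministic machine it suffices to assert the initial configuration, to let each cell's contents be implied by those of its three predecessors, and to deny the rejecting state. All of these clauses are Horn.

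\section{Our Results}\label{s:results}

We begin with the idea behind the three cases. Two models with the same data can be decomposed into elementary pairs of models with the same data, and the difficulty lies in how large these pairs must be.
\begin{enumerate}
\item \emph{One experiment.} Each unit of one model can be paired with a unit of the other that has the same outcome. Such pairs have short descriptions.
\item \emph{Two experiments.} Pairing units alternately by the two experiments produces cycles. These can be exponentially long, but can be traversed one step at a time.
\item \emph{Three experiments.} Two of the experiments can force all units along a cycle to have equal probability. The third can then impose arbitrary linear equations on the probabilities of the cycles.
\end{enumerate}

\subsection{Upper Bounds}

Fix an instance. Let $\epsilon_1,\dots,\epsilon_m$ be the events whose probabilities occur in $\Gamma$ or $q$, where a term $\PP(\epsilon\mid\epsilon')$ contributes $\epsilon\wedge\epsilon'$ and $\epsilon'$. Put $d=2m$. A pair of models determines the vector $p\in\mathbb R^d$ of the probabilities that they give to these events.

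There is a quantifier-free formula $\Psi(p)$ of polynomial length saying that both models satisfy $\Gamma$ and that they disagree about $q$. For conditional terms, we distinguish cases on whether the denominators vanish and then cross-multiply. For additive languages $\Psi$ is linear.

For a pair of orders $\pi=(\prec,\prec')$, let $K_\pi$ be the set of vectors determined by $D$-equivalent models with these orders. It is convex, since mixtures of equivalent pairs are equivalent. By definition,
\begin{equation}\label{fail}
\text{identification fails}\iff\Psi(p)\text{ holds for some $\pi$ and some }p\in K_\pi .
\end{equation}

Let $I$ be the set of interventions written in the input. A \emph{state description} $\delta$ assigns to each $\alpha\in I$ an outcome $\delta(\alpha)$ extending $\alpha$. It has polynomial length, and it determines the vector $\tau(\delta)\in\{0,1\}^m$ of truth values of the events. Relative to an order, $\delta$ \emph{prescribes} the entry $f_i(v_{<i})=v_i$ whenever $v=\delta(\alpha)$ for some $\alpha$ that does not set $V_i$.

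By (\ref{outcome}), a unit has description $\delta$ iff it obeys these prescriptions. So the set $\Delta_\prec$ of descriptions of units consists of those $\delta$ whose prescriptions do not conflict, which can be checked in polynomial time. Every distribution on $\Delta_\prec$ is induced by a model: choose one unit for each description.

\begin{lemma}[Geometry of Equivalent Pairs]\label{geometry}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $D=\{\alpha\}$, then $K_\pi$ is the convex hull of the vectors $(\tau(\delta),\tau(\delta'))$ with $\delta\in\Delta_\prec$, $\delta'\in\Delta_{\prec'}$, and $\delta(\alpha)=\delta'(\alpha)$.
\item If $D=\{\alpha,\beta\}$ with $\alpha\neq\beta$, then $K_\pi$ is the convex hull of the averages $\frac1\ell\sum_{i=1}^\ell(\tau(\delta_i),\tau(\delta'_i))$, where $1\leq\ell\leq N$, $\delta_i\in\Delta_\prec$, $\delta_i'\in\Delta_{\prec'}$, and, with indices modulo $\ell$,
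\[
\delta_i(\beta)=\delta_i'(\beta),\qquad \delta_i'(\alpha)=\delta_{i+1}(\alpha).
\]
\item For any listed design, and for the design of all interventions, $K_\pi$ is a linear image of a polytope $Q_\pi$. The linear map and a system defining $Q_\pi$ can be written down in exponential time.
\end{enumerate}
\end{lemma}

Part (c) needs an argument because there are doubly exponentially many units, and because the experiments in $\ID^*_{\mathrm{all}}$ are not confined to $I$.

\begin{proof}
(a) Each listed vector comes from two equivalent point masses, and so lies in $K_\pi$. Conversely, given equivalent models, draw $v$ from their common distribution of outcomes under $\alpha$. Then draw a description from each model conditional on that outcome. This expresses their vector as an average of listed vectors.

(b) Form a directed multigraph on $\{\alpha,\beta\}\times\Omega$. Each $\delta\in\Delta_\prec$ is an arc from $(\alpha,\delta(\alpha))$ to $(\beta,\delta(\beta))$. Each $\delta'\in\Delta_{\prec'}$ is an arc from $(\beta,\delta'(\beta))$ to $(\alpha,\delta'(\alpha))$. Two models weight these arcs by their probabilities, and they are equivalent iff inflow equals outflow at every vertex.

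The listed sequences are closed walks, so their averages lie in $K_\pi$. Conversely, a balanced flow is a nonnegative combination of simple cycles. Each simple cycle has $\ell\leq N$ arcs of each kind. If we normalize it by giving every arc weight $1/\ell$, the coefficients of the combination sum to $1$, because the arcs of the first kind have total weight $1$.

(c) First consider a single order. Introduce a nonnegative unknown $x_\delta(z\,\|\,w)$ for each $\delta\in\Delta_\prec$, $0\leq i\leq n$, $z\in\Val(V_{\leq i})$, and $w\in\Val(V_{<i})$. It is meant to be the probability that a unit has description $\delta$ and satisfies $f_j(w_{<j})=z_j$ for all $j\leq i$. For $i=0$ we write it as $x_\delta$. Impose
\begin{align*}
\textstyle\sum_\delta x_\delta&=1,\\
\textstyle\sum_{z_i}x_\delta(z\,\|\,w)&=x_\delta(z_{<i}\,\|\,w_{<i-1})&&\text{for }i\geq1,\\
x_\delta(z\,\|\,w)&=0&&\text{if $\delta$ prescribes a value other than $z_i$ for $f_i(w)$.}
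\end{align*}
Every model gives a solution, and all solutions have entries in $[0,1]$.

Conversely, take any solution and draw $\delta$ with probability $x_\delta$. Having drawn $f_1,\dots,f_{i-1}$, draw the entries $f_i(w)$ independently. Writing $z_j=f_j(w_{<j})$ for $j<i$, give $f_i(w)$ the value $z_i$ with probability
\[
x_\delta(z\,\|\,w)\,/\,x_\delta(z_{<i}\,\|\,w_{<i-1}).
\]
By induction on $i$, the denominator is the probability of drawing $\delta$ and these earlier entries. It is therefore almost surely positive, and the numerator is the probability of drawing $z_i$ as well. The resulting unit obeys the prescriptions of $\delta$, so its description is $\delta$. Hence all the unknowns have their intended meaning in this model.

The probability of $\epsilon_j$ is the sum of the $x_\delta$ over descriptions making it true. By (\ref{outcome}), for any intervention $\alpha$ and any $v$ extending it, the probability that $F(\alpha)=v$ is the sum of $x_\delta(z\,\|\,v_{<n})$ over all $\delta$ and all $z\in\Omega$ that agree with $v$ on the variables not set by $\alpha$. To define $Q_\pi$, take one system for each of the two orders, and equate these sums for all $\alpha\in D$ and all $v$. There are at most $N^{|I|}$ descriptions and at most $N^2$ interventions, so the system has exponential size.
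\end{proof}

\begin{proposition}\label{upper}
The upper bounds in Theorem~\ref{main} hold.
\end{proposition}

\begin{proof}
We decide the right-hand side of (\ref{fail}). By Carath\'eodory's theorem, a point in the convex hull of a subset of $\mathbb R^d$ is a convex combination of $d+1$ of its members. So, given any set whose convex hull is $K_\pi$, it suffices to look for members $p_0,\dots,p_d$ such that
\begin{equation}\label{sentence}
\exists\lambda_0,\dots,\lambda_d\geq0\ \Big(\textstyle\sum_j\lambda_j=1\ \wedge\ \Psi\big(\sum_j\lambda_jp_j\big)\Big).
\end{equation}

\textbf{One experiment.} Guess $\pi$ and $d+1$ pairs as in Lemma~\ref{geometry}(a). Then (\ref{sentence}) has polynomial length, so failure of identification is in $\ER$ by Fact~\ref{reals}(b). If $\Psi$ is linear, also guess the truth values of its inequalities and apply Fact~\ref{reals}(a). This puts failure in $\NP$.

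\textbf{Two experiments.} Guess $\pi$, and guess $d+1$ closed walks as in Lemma~\ref{geometry}(b), one description at a time. For each walk we retain only its first vertex, its current vertex, its length, and $d$ running totals, each at most $N$. This takes polynomial space and produces vectors $p_j$ of polynomial bit length. Decide (\ref{sentence}) in polynomial space by Fact~\ref{reals}(b), and remove the nondeterminism by Savitch's theorem.

\textbf{Any design, additive languages.} Run through all $\pi$ and all truth assignments to the inequalities of $\Psi$ that make $\Psi$ true. There are exponentially many cases. Each is a linear feasibility problem of exponential size over $Q_\pi$, so the problem is in $\EXP$.

\textbf{Any design, multiplicative languages.} The set $K_\pi$ is the convex hull of the images of the vertices of $Q_\pi$, which have exponential bit length. Guess $\pi$ and $d+1$ rational points of that length, check that they lie in $Q_\pi$, and compute their images $p_j$. Now (\ref{sentence}) has coefficients of exponential length, but its number of variables, number of polynomials, and degrees are all polynomial. We can expand its polynomials and decide it in exponential time by Fact~\ref{reals}(c). So failure of identification is in $\NEXP$.
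\end{proof}

\subsection{Encoding}

The lower bounds for two or more experiments all use one query. For binary variables $A$ and $B$, let
\[
\sigma:=\neg\big([A=0]B=1\leftrightarrow[A=1]B=1\big)
\]
be the event that $A$ affects $B$, and let $\sigma'$ be the corresponding event that $B$ affects $A$. The query is the term $\PP(\sigma)$, or alternatively the formula $\PP(\sigma)>0$.

We also use a treatment $X$ with values $0,1,2$, and call the interventions $X=a$ the three \emph{arms}. All other variables are binary. For a block $\mathbf Y$ of $r$ variables, $\mathbf Y(a)$ denotes its value in arm $a$.

\begin{definition}
Let $T_+$ and $T_-$ be sets of triples $(o_0,o_1,o_2)$ of $r$-bit strings. A \emph{match} is a pair of probability distributions, $\mu_+$ on $T_+$ and $\mu_-$ on $T_-$, that have the same marginal in each of the three positions.
\end{definition}

\begin{lemma}[Encoding]\label{encoding}
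Suppose a Boolean circuit with $S$ gates decides, given a sign $c$ and a triple, whether the triple is in $T_c$. In polynomial time one can construct an assumption $\Gamma_0$ of the form $\PP(\gamma)=1$, over $r+S+3$ variables, such that:
\begin{enumerate}[label=(\alph*)]
\item In every model of $\Gamma_0$, the probability $\PP(\sigma)$ is $1$ or $0$. Call the \emph{sign} $c$ of the model $+$ or $-$ accordingly. Then $(\mathbf Y(0),\mathbf Y(1),\mathbf Y(2))\in T_c$ almost surely.
\item For each distribution $\mu$ on $T_c$ there is a model $\M_{c,\mu}$ of $\Gamma_0$, with sign $c$, in which this triple has distribution $\mu$.
\item If corresponding marginals of $\mu_+$ and $\mu_-$ are within total variation distance $\eta$, then so are the distributions of outcomes of $\M_{+,\mu_+}$ and $\M_{-,\mu_-}$ under every intervention.
\end{enumerate}
\end{lemma}

To check a circuit by a formula we need a variable for each gate. Since every variable is observed, these could give away the sign. We therefore store each gate's value in the \emph{difference} between two arms, which no experiment reveals.

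\begin{proof}
Take the variables $X,A,B,\mathbf Y$, and one variable $H_g$ for each gate $g$. Represent $g$ by the event
\[
h_g:=\neg\big([X=0]H_g=1\leftrightarrow[X=1]H_g=1\big).
\]
Represent the sign input by $\sigma$, with truth standing for $+$, and the other inputs by the events $[X=a]Y_i=1$. Let $\gamma$ say that $\sigma\vee\sigma'$ holds, that each $h_g$ is the correct function of the events representing the inputs to $g$, and that the output is true.

(a) If $A\prec B$, no unit satisfies $\sigma'$, so $\PP(\sigma)=1$. If $B\prec A$, no unit satisfies $\sigma$. In a unit satisfying $\gamma$, induction along the circuit shows that the $h_g$ are the true gate values. So the circuit accepts the sign and the triple.

(b) Independently draw a triple $(o_0,o_1,o_2)$ from $\mu$, a uniform $U_X\in\{0,1,2\}$, and fair bits $U_A$, $U_B$, and $U_g$ for each gate. Let $\mathrm{val}(g)$ be the value of $g$ on input $c$ and this triple. Use the equations
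\[
X=U_X,\qquad \mathbf Y=o_X,\qquad H_g=U_g\oplus\big(\mathrm{val}(g)\cdot\mathbf 1_{X=1}\big).
\]
If $c=+$, add $A=U_A$ and $B=A\oplus U_B$. If $c=-$, add $B=U_B$ and $A=B\oplus U_A$. The model is recursive, it has sign $c$, and every unit drawn satisfies $\gamma$.

(c) Fix an intervention. The variable $X$ is either set or uniform, and it is independent of the triple. Given $X=a$, the unset variables of $\mathbf Y$ are read from a sample of the marginal of $\mu$ in position $a$. The unset variables among $A$, $B$, and the $H_g$ are independent fair bits, independent also of $X$ and $\mathbf Y$. This description does not involve $c$, so coupling the marginals couples the outcomes.
\end{proof}

It follows that, for any design containing the three arms,
\begin{equation}\label{match}
\Gamma_0\text{ fails to identify the query}\iff T_+\text{ and }T_-\text{ have a match}.
\end{equation}
Indeed, equivalent models that disagree about the query have opposite signs, and so give a match by (a). A match gives such models by (b) and (c). If all triples have the same last entry, the first two arms suffice for (\ref{match}).\footnote{The unknown order of $A$ and $B$ serves only to force $\PP(\sigma)\in\{0,1\}$. To work with a known order, one can store $\sigma$ in the same way as a gate and add the assumption $\PP(\sigma)=0\vee\PP(\sigma)=1$.}

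Next we show that matches can express linear equations. Let $M$ be an integer matrix with rows $0,\dots,E-1$ and entries of absolute value at most $16$. Write each residue $z$ modulo $16E$ as $z=16e+i$, with $0\leq e<E$ and $0\leq i<16$. For each column $j$ put
\[
w_\pm(j,z)=\begin{cases}e&\text{if }\pm M_{ej}>i,\\ \text{blank}&\text{otherwise.}\end{cases}
\]
With all entries coded as strings of a common length, and with $j$ and $z$ ranging over all columns and residues, define
\begin{equation}\label{triples}
T_+=\big\{\big((j,z),\,(j,z),\,w_+(j,z)\big)\big\},\qquad
T_-=\big\{\big((j,z),\,(j,z+1),\,w_-(j,z)\big)\big\}.
\end{equation}
If $M$ is succinct, a circuit for these sets can be built in polynomial time. For a probability vector $x$ on the columns, let $\mu^x_\pm$ give weight $x_j/(16E)$ to the triple of $T_\pm$ that begins with $(j,z)$.

\begin{lemma}[Linear Equations from Three Marginals]\label{linear}
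Distributions on $T_+$ and $T_-$ agree in their first two marginals iff they are $\mu_+^x$ and $\mu_-^x$ for some $x$. In their last marginals, the probabilities of $e$ then differ by $(Mx)_e/(16E)$. Hence the matches are exactly the pairs $(\mu^x_+,\mu^x_-)$ with $Mx=0$.
\end{lemma}

\begin{proof}
In either set a triple is determined by its first entry. So the first marginals agree iff both distributions use the same weights $\omega(j,z)$. The second marginals then agree iff $\omega(j,z+1)=\omega(j,z)$ for all $j$ and $z$, that is, iff the weights do not depend on $z$.

For fixed $j$ and $e$, exactly $\max(\pm M_{ej},0)$ residues $z$ have $w_\pm(j,z)=e$. These two counts differ by $M_{ej}$, which gives the stated difference. If the last marginals agree on every $e$, they also agree on the blank.
\end{proof}

The last ingredient forces exponentially many unknowns to be Boolean by means of one quadratic inequality. We let $t_i$ be a running average of the unknowns, and use linear constraints to keep $s_i$ at or above $t_i^2$.

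\begin{lemma}[One Product Suffices]\label{product}
Let $u>0$ and $0\leq b_1,\dots,b_\nu\leq u$. Consider nonnegative solutions of
\begin{equation}\label{square}
\begin{gathered}
t_0=s_0=u,\qquad 4t_i=3b_i+t_{i-1},\qquad 16s_i=9b_i+6y_i+s_{i-1},\\
b_i+t_{i-1}-u\leq y_i\leq u\qquad(1\leq i\leq\nu).
\end{gathered}
\end{equation}
Every solution has $t_\nu>0$. There is a solution with $us_\nu\leq t_\nu^2$ iff every $b_i$ is $0$ or $u$.
\end{lemma}

\begin{proof}
By homogeneity take $u=1$. Induction gives $0<t_i\leq1$. Put $g_i=s_i-t_i^2$, so that $g_0=0$. In any solution, $y_i\geq b_iy_i\geq b_i(b_i+t_{i-1}-1)$. Therefore
\begin{align*}
16g_i&=9b_i(1-b_i)+6(y_i-b_it_{i-1})+g_{i-1}\\
&\geq3b_i(1-b_i)+g_{i-1}.
\end{align*}
So all $g_i$ are nonnegative, and $g_\nu\leq 0$ forces $b_i(1-b_i)=0$ for every $i$. Conversely, if all $b_i$ are Boolean, then $y_i=b_it_{i-1}$ satisfies the inequalities in (\ref{square}) and makes every $g_i$ zero.
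\end{proof}

\subsection{Characterization}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{upper}, only the lower bounds remain. In each case we reduce to the \emph{failure} of identification. Recall that $\PSPACE$ and $\EXP$ are closed under complement.

\textbf{One experiment.} Satisfiability of formulas that use no intervention but $\top$ is $\NP$-hard for the additive languages and $\ER$-hard for the multiplicative ones \citep[Theorem~1]{MII}. Given such a formula $\Gamma$, add fresh binary variables $A$ and $B$, let $D=\{\top\}$, and use our usual query. If $\Gamma$ is unsatisfiable, it identifies the query vacuously. Otherwise, extend a model of $\Gamma$ in two ways: by the equations $A=0$, $B=0$, and by $A=0$, $B=A$. The extensions are $D$-equivalent and disagree about the query.

\textbf{Two experiments.} Given a succinct directed graph, let $T_+$ contain $(w,w',0)$ for each arc from $w$ to $w'$, and let $T_-$ contain $(w,w,0)$ for each vertex $w$. A match exists iff some distribution on the arcs has inflow equal to outflow at every vertex. This happens iff the graph has a cycle. By (\ref{match}) and Fact~\ref{succinct}, the problem is $\PSPACE$-hard.

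\textbf{Three or more experiments, additive languages.} Let $D$ be any design containing the three arms, possibly the design of all interventions. Given a succinct CNF $\Phi$ with $\nu$ variables, take nonnegative unknowns $u$ and $b_\ell$, one for each literal $\ell$. Impose
\begin{equation}\label{relax}
b_i+b_{\neg i}=u\quad(1\leq i\leq\nu),\qquad \sum_{\ell\in C}b_\ell\geq u\quad(C\text{ a clause of }\Phi).
\end{equation}
With a nonnegative slack unknown for each inequality, this is a succinct system $Mx=0$. If $u=0$, all unknowns vanish. Hence the solutions that are probability vectors are, up to scaling, the nonnegative solutions with $u>0$.

A satisfying assignment gives a solution with $u=1$. Conversely, suppose that $\Phi$ is Horn and that there is a solution with $u>0$. Make variable $i$ true iff $b_i=u$. If all negative literals of a clause are false, their unknowns vanish. The clause must then have a positive literal $i$ with $b_i=u$, so it is satisfied.

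By Lemma~\ref{linear} and (\ref{match}), a Horn formula $\Phi$ is thus satisfiable iff the assumption $\Gamma_0$ built from (\ref{triples}) fails to identify the query. By Fact~\ref{succinct}, the problem is $\EXP$-hard.

\textbf{Three or more experiments, multiplicative languages.} Now let $\Phi$ be any succinct CNF. Let $M$ encode both (\ref{relax}) and (\ref{square}), again with slack unknowns. This matrix is succinct, its entries have absolute value at most $16$, and $u=0$ still forces all unknowns to vanish. Build $\Gamma_0$ as before.

Let $\kappa_u$, $\kappa_t$, and $\kappa_s$ be the events that the column named in $\mathbf Y(0)$ is that of $u$, $t_\nu$, and $s_\nu$, respectively. Let $\Gamma$ be the conjunction of $\Gamma_0$ with
\begin{equation}\label{chi}
\PP(\kappa_t\mid\kappa_t\vee\kappa_s)\;\geq\;\PP(\kappa_u\mid\kappa_u\vee\kappa_t).
\end{equation}
Suppose the triple has distribution $\mu^x_\pm$, where $Mx=0$. The three events then have probabilities $u>0$, $t_\nu>0$, and $s_\nu$. So (\ref{chi}) reads $t_\nu/(t_\nu+s_\nu)\geq u/(u+t_\nu)$, which is equivalent to $us_\nu\leq t_\nu^2$.

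If two $D$-equivalent models of $\Gamma$ disagree about the query, they give a match. By Lemma~\ref{linear} it comes from a solution $x$, which satisfies $us_\nu\leq t_\nu^2$. By Lemma~\ref{product} each $b_i/u$ is Boolean, and by (\ref{relax}) these values satisfy $\Phi$.

Conversely, a satisfying assignment extends by Lemma~\ref{product} to a solution with $us_\nu\leq t_\nu^2$. Scale it to a probability vector $x$. The models $\M_{+,\mu^x_+}$ and $\M_{-,\mu^x_-}$ satisfy $\Gamma$, agree under every intervention, and disagree about the query. So failure of identification is $\NEXP$-hard.
\end{proof}

Identification is often required only among \emph{positive} models, in which each intervention gives positive probability to every outcome extending it. The new lower bounds do not depend on zeros in the data.

\begin{proposition}[Positivity]
The lower bounds in parts 2 and 3 of Theorem~\ref{main} hold also for identification among positive models.
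\end{proposition}

\begin{proof}
Prefix each string with a tag, a residue modulo $4$. Give all entries of the old triples tag $0$. For each string $o$ and tag $i$, add the \emph{padding} triple $((i,o),(i+1,o),(i+2,o))$ to both $T_+$ and $T_-$. Let $\zeta$ be the event that all three tags are $0$. Conjoin $\zeta$ to $\sigma$ in the query, and to the events in (\ref{chi}).

Each padding triple has a nonzero tag in one of its first two positions, and no other triple has the same entry there. So equivalent models give it the same weight. If they disagree about the query, then they have opposite signs and $\zeta$ has the same positive probability in both. Conditioning on $\zeta$ gives a match for the old sets, satisfying (\ref{chi}) if this was assumed.

Conversely, mix each half of such a match equally with the uniform distribution on padding triples. All marginals now have full support, so the models constructed in Lemma~\ref{encoding} are positive. They satisfy the assumption, are equivalent, and give $\sigma\wedge\zeta$ probabilities $1/2$ and $0$.
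\end{proof}

\subsection{Estimation}

Suppose that $\PP(\gamma)=1$ identifies $\PP(\epsilon)$ from $D$. In a \emph{trial} we choose $\alpha\in D$, possibly in light of earlier trials, and observe $F(\alpha)$ for a freshly drawn unit. The \emph{sample complexity} of the instance is the least number of trials with which some procedure estimates $\PP(\epsilon)$ to within $1/3$, with probability at least $2/3$, in every model of the assumption.

\begin{theorem}\label{samples}
Among such instances with at most $N$ outcomes, the largest sample complexity is
\begin{enumerate}[nosep]
\item $O(1)$ with one experiment;
\item $N^{\Theta(1)}$ with two experiments;
\item $2^{N^{\Theta(1)}}$ with three or more experiments, or with all of them.
\end{enumerate}
The lower bounds hold for assumptions of length polynomial in $\log N$.
\end{theorem}

\begin{proof}
\textbf{Upper bounds.} A single unit satisfying $\gamma$ is a model of the assumption. So with one experiment, any two such units with the same outcome agree about $\epsilon$. We can therefore read $\epsilon$ from each trial and take an average.

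In general, fix two orders. Form a matrix $Z$ with $\rho=|D|N\leq N^3$ rows, indexed by $D\times\Omega$. Each unit $F$ for the first order that satisfies $\gamma$ gives a column with $1$ in the rows $(\alpha,F(\alpha))$ and $0$ elsewhere. Each such unit for the second order gives a column with $-1$ in those rows. Let the vector $c$ have, for each column, the sign of that column if the unit satisfies $\epsilon$, and $0$ otherwise. Every subdeterminant of $Z$ has absolute value at most $\theta=\rho!$. With two experiments we can take $\theta=1$, since $Z$ is then, up to the signs of its columns, the incidence matrix of a bipartite multigraph.

If $x\geq0$ and $Zx=0$, the two halves of $x$ have equal mass, so identification gives $c^{\top}x=0$. By Farkas' lemma there is $y$ with $y^{\top}Z\geq c^{\top}$. Choose $y$ on a minimal face of this polyhedron, with its nonzero coordinates determined by a nonsingular square subsystem. Cramer's rule gives $\|y\|_\infty\leq\rho\theta$. So whenever $x$ represents a pair of models,
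\[
c^{\top}x\;\leq\;y^{\top}Zx\;\leq\;\rho^2\theta\,\|Zx\|_\infty .
\]
The orders were arbitrary. Thus any two models of the assumption whose outcome probabilities differ by at most $2\eta$ differ on $\PP(\epsilon)$ by at most $2\eta\rho^2\theta$.

Take $\eta=1/(6\rho^2\theta)$. By Hoeffding's inequality, $O(|D|\,\eta^{-2}\log\rho)$ trials estimate all outcome probabilities to within $\eta$, with probability at least $2/3$. Output $\PP(\epsilon)$ in any model of the assumption that is within $\eta$ of these estimates.

\textbf{Lower bounds.} Suppose two models give $\PP(\sigma)$ the values $0$ and $1$, while their outcomes are within total variation distance $\eta$ in every experiment. Runs of a procedure with $s$ trials on the two models can be coupled so as to differ with probability at most $s\eta$. Success on both requires $s\eta\geq1/3$. We obtain such models from Lemma~\ref{encoding}(c). Let $L=2^h$.

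For two experiments, apply the graph construction to the path $0\to1\to\dots\to L-1$. It has no cycle, so $\PP(\sigma)$ is identified. Let $\mu_+$ be uniform on $T_+$, and let $\mu_-$ be uniform on the triples $(w,w,0)$ with $w<L-1$. Their marginals are within $\eta=1/(L-1)$.

For any design containing the three arms, apply (\ref{triples}) to the matrix of the equations
\[
x_j-2x_{j+1}=0\quad(0\leq j<L-1),\qquad x_{L-1}=0 .
\]
Their only solution is zero, so $\PP(\sigma)$ is identified. The probability vector with $x_j$ proportional to $2^{-j}$ violates only the last equation, and by at most $2^{1-L}$. By Lemma~\ref{linear}, the marginals of $\mu^x_+$ and $\mu^x_-$ are within $\eta=2^{-L}$.

In both cases, membership in $T_\pm$ is decided by a constant number of increments and comparisons of $O(h)$-bit numbers. This takes $O(h)$ gates. So the instance has $2^{O(h)}=L^{O(1)}$ outcomes and an assumption of length polynomial in $h$, and the bounds follow.
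\end{proof}

\section{Conclusion and Outlook}\label{s:conclusion}

Drawing a causal conclusion from stated assumptions and stated data is no harder than drawing a probabilistic one. Deciding in advance whether the data will suffice is equally easy for one experiment, but it is $\PSPACE$-complete for two and provably intractable for three. A third experiment also allows an identified probability to remain out of reach after every entry of the data table has been estimated to high precision.

The difficulty comes from seeing several marginals of a distribution that is never observed jointly. An analyst who receives three separate tables about one population meets the same geometry, but could escape it by recording all the variables together. A unit, in contrast, is observed under only one intervention. Accordingly, our strongest lower bounds hold even when every variable is recorded and every intervention is permitted.

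Several questions remain. Our assumptions are written out in full over known finite ranges, whereas a causal diagram can abbreviate exponentially many equations, so the upper bounds do not cover diagrams combined with formulas. We have shown that the new lower bounds survive positivity, but have not classified \emph{generic} identification, which tolerates failure on a negligible set of data. Finally, our hard assumptions link many variables across arms, while monotonicity links just one. It would be useful to know how much of this linkage can be allowed before identification becomes harder than entailment.

\end{document}
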